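# When Competing Loyalty Programs Collapse to a Single Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopoly sharing platform screens heterogeneous suppliers with a ladder of bonus thresholds. We ask what remains of this ladder when every platform in the market designs a loyalty program. Suppose that the platforms charge renters the same price, that suppliers' tastes for platforms are independent of their costs, and that the market is covered, in the sense that every supplier strictly gains from reaching a benchmark threshold. We prove that *every* equilibrium, whether pure, mixed or correlated, has the outcome of a single-threshold program with no commission beyond the threshold. Suppliers' costs need not be ordered or convex. The theorem covers two platforms with a log-concave taste difference, and any number of platforms with i.i.d. log-concave or nested logit tastes.

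The same proof establishes uniqueness of the cost-plus-fee outcome of Armstrong–Vickers and Rochet–Stole in strictly covered Hotelling markets with a log-concave location density. A multi-product example shows that monotone hazard rates alone do not guarantee uniqueness.

We also treat two platforms with unequal renter prices. Without tastes, the weaker platform has no supply in any equilibrium. In a covered market with symmetric log-concave tastes, the gain from sophisticated programs is at most of second order in the price gap.

## 1 Introduction

Sharing platforms compete for supply with loyalty programs, which raise a supplier's pay rate as he works more for the same platform. In ridesharing these programs have grown from sign-up bonuses into schedules with several milestones.

Fang, Huang and Wierman [9] gave a model of this practice. For a monopolist with identical suppliers, they show that it is optimal to waive the commission beyond one threshold. With several ordered classes of suppliers, the best progressive program is a ladder with up to one threshold per class. Under competition, they compare particular formats, such as a threshold program against a passive rival or against a sign-up bonus. They describe an arms race in sophistication, and suggest that heterogeneity lets platforms coexist by courting different suppliers.

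*This paper asks where that race ends when all platforms are free to choose any loyalty program.*

The difficulty is that each platform's best response is a screening problem, in which a supplier's type is an entire cost function and his outside option depends on the rivals' programs. Such problems have no general solution. A platform also cannot undercut a rival for one type at a time, because every offer is open to all types.

The same difficulty arises in the benchmark model of competitive nonlinear pricing. Armstrong and Vickers [1] and Rochet and Stole [17] showed that, in a covered market with independent brand tastes, it is *an* equilibrium to sell at cost plus a fixed fee. Their argument uses the fact that this tariff makes the rival's screening problem trivial. It does not exclude equilibria in which each firm screens because the others do.

We exclude such equilibria without computing a best response. Two amendments to an existing program suffice: adding a commission-free top tier, and withholding a small fixed amount of bonus. The first shows that no supplier is treated worse than in a benchmark game of fixed fees. If some were treated better, a concavity property of market shares would make the second amendment profitable for some platform.

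**Contributions of this paper.**

*First*, we determine all equilibrium outcomes of loyalty program competition in a covered market with equal renter prices, for three standard families of type-independent tastes (Theorem 3.1). The outcome is unique and is implemented by one threshold per platform. Revenues do not depend on the distribution of costs, and every platform serves the same mix of cost types.

*Second*, we prove the corresponding uniqueness theorem for multi-product nonlinear pricing (Theorem 3.2). In that setting we show that uniqueness can fail even though hazard rates are monotone and the benchmark fees are unique (Proposition 3.3).

*Finally*, we study two platforms with unequal renter prices. Heterogeneous costs alone never let the weaker platform survive in equilibrium (Theorem 4.1). With symmetric log-concave tastes and coverage, we bound both the value of sophistication and the distortion it causes (Theorem 4.2).

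**Related literature.** The closest results are the existence theorems of [1, 17], and the existence part of our theorems uses their argument. Armstrong and Vickers [2] extend existence to consumers who buy from both firms. Tamayo and Tan [19] study firms that are confined to two-part tariffs. Yang and Ye [20] study the distortions that arise when the market is not covered, and Stole [18] surveys the area. To our knowledge, uniqueness has not been proved for unrestricted menus and general type spaces, even for pure equilibria of the Hotelling duopoly.

Two recent papers identify equilibria of other menu games. Ho [10] gives conditions under which posted prices are the best response for a unit-demand buyer. Kojima and Pakzad-Hurson [12] obtain the Bertrand outcome in pure strategies for identical firms whose wage menus must be monotone.

Several of our tools have antecedents. Arguing from the extreme price in the support is standard for games with one price per firm; see Milgrom and Roberts [15] and, for correlated Bertrand equilibria, Jann and Schottmüller [11]. Log-concavity entered oligopoly theory through Caplin and Nalebuff [7]. Our duopoly proof uses the known fact that a log-concave density is a concave function of its quantile [6]. The proportional discount in the proof of Theorem 4.1 is a familiar device from mechanism design [4, 13].

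## 2 Model and Preliminaries

We use the model of [9], remove its ordering of owners, and add tastes for platforms. All proofs are in the appendix.

### 2.1 Demand and supply

There are $m\ge2$ platforms and a unit mass of resource owners. Supply is scarce, so platform $j$ rents out all it obtains at a fixed price $q_j$. Every platform pays a base rate $p$, where $0\le p<\min_j q_j$.

An owner of type $\theta$ has a continuous nondecreasing self-usage utility $f_\theta$ on $[0,1]$. Sharing $s\in[0,1]$ costs him
$$c_\theta(s)=f_\theta(1)-f_\theta(1-s).$$
Types are private and have an arbitrary distribution, with $f_\theta$ measurable in $\theta$. We write
$$V_r(\theta)=\max_{s\in[0,1]}\{rs-c_\theta(s)\}$$
for his utility at a constant pay rate $r$.

### 2.2 Loyalty programs and revenue

A **loyalty program** is a continuous, nondecreasing, convex bonus function $W$ on $[0,1]$ with $W(0)=0$. The piecewise linear ones are the multi-threshold programs of [9].

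**Definition 2.1.** Platform $j$'s **commission-free program with fee $\phi$** is
$$L_\phi(s)=\big((q_j-p)s-\phi\big)^+ .$$
This is the linear loyalty program with bonus rate $q_j-p$ and threshold $\phi/(q_j-p)$.

Each owner also has a private taste vector $\varepsilon\in\mathbb R^m$. He chooses a sharing level $s$ and weights $\alpha_j\ge0$ summing to one, and receives
$$\sum_j\big[p\alpha_js+W_j(\alpha_js)+\alpha_j\varepsilon_j\big]-c_\theta(s).$$
Convexity gives $W_j(\alpha_js)\le\alpha_jW_j(s)$, so splitting never helps. He therefore joins a platform that maximizes $u_j+\varepsilon_j$, where
$$u_j=\max_s\{ps+W_j(s)-c_\theta(s)\}\ \ge V_p(\theta).$$
He may join and share nothing. Among his optimal levels at platform $j$, he picks a level $s_j$ that the platform likes best. Its **margin** on him is $\pi_j=(q_j-p)s_j-W_j(s_j)$, and
$$u_j+\pi_j=q_js_j-c_\theta(s_j)\le V_{q_j}(\theta).\tag{1}$$
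Sharing is **efficient** if (1) holds with equality.

Let $\sigma_j(u)$ be the probability over $\varepsilon$ that he joins $j$. Platform $j$'s revenue is $R_j=\mathbb E[\pi_j\sigma_j(u)]$.

**Definition 2.2.** An **equilibrium** is a random profile $(W_1,\dots,W_m)$, independent of $(\theta,\varepsilon)$, such that no platform $j$ can raise its expected revenue by replacing $W_j$ with a measurable function of $W_j$.

This is correlated equilibrium, so it includes all pure and mixed Nash equilibria. Equilibrium revenues are nonnegative, because $W=0$ is available.

### 2.3 Tastes for platforms

Tastes are independent of $\theta$. We consider three families.

- **(T1) Duopoly.** Here $m=2$, and $\varepsilon_2-\varepsilon_1$ has a log-concave density. No symmetry is required.
- **(T2) Symmetric oligopoly.** The $\varepsilon_j$ are i.i.d. with a log-concave density.
- **(T3) Nested logit** [14]. The platforms are partitioned into nests $N$, with scales $0<\mu_N\le\mu$ and arbitrary intercepts $b_j$. For $j\in N$,
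$$\sigma_j(u)=\frac{e^{(u_j+b_j)/\mu_N}}{Z_N}\cdot\frac{Z_N^{\mu_N/\mu}}{\sum_{N'}Z_{N'}^{\mu_{N'}/\mu}},\qquad Z_N=\sum_{k\in N}e^{(u_k+b_k)/\mu_N}.$$

**Definition 2.3.** A vector $\phi\in(0,\infty)^m$ is a vector of **benchmark fees** if
$$\phi_j\,\partial_j\sigma_j(-\phi)=\sigma_j(-\phi)>0\qquad\text{for all }j.\tag{2}$$

These are the first-order conditions of the game in which each platform only sets a membership fee. Benchmark fees always exist under (T2) and (T3). Under (T1) they exist whenever $\varepsilon_2-\varepsilon_1$ takes both signs with positive probability (Lemma 7.1). For example, if this difference is uniform on $[-\tau,\tau]$, then $\phi_1=\phi_2=\tau$.

## 3 Subsidies in a Market with Equal Renter Prices

### 3.1 The equilibrium outcome

Let $q_j=q$ for all $j$. We call the market **covered** if
$$\operatorname*{ess\,inf}_\theta\,\big[V_q(\theta)-V_p(\theta)\big]>\max_j\phi_j.\tag{3}$$
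In words, every owner strictly prefers reaching the threshold of $L_{\phi_j}$ to staying on base pay, with a uniform margin. Our main result is the following.

**Theorem 3.1.** *Suppose that renter prices are equal, that tastes satisfy (T1), (T2) or (T3) with benchmark fees $\phi$, and that (3) holds. Then $(L_{\phi_1},\dots,L_{\phi_m})$ is an equilibrium. Moreover, in every equilibrium, almost surely,*
$$u_j=V_q(\theta)-\phi_j\quad\text{and}\quad\pi_j=\phi_j\qquad\text{for all }j.$$
*In particular, sharing is efficient. Platform $j$ serves the fraction $\sigma_j(-\phi)$ of almost every type and earns $\phi_j\sigma_j(-\phi)$.*

*The same holds if platforms are limited to multi-threshold programs. It also holds if owners must work for a single platform and platforms may post any continuous $W\ge0$, including sign-up bonuses.*

Thus the format that [9] found optimal for a monopolist with identical owners is forced by competition, however heterogeneous the owners are. An equilibrium program may have further thresholds, but they have no effect on what owners share or earn. No platform specializes in active or inactive owners.

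The proof uses two amendments to a program $W$:

- A **top tier** replaces $W$ by $\max\{W,L_{\phi'}\}$. Every owner who switches to it yields exactly the margin $\phi'$.
- A **deductible** replaces $W$ by $(W-\eta)^+$. It leaves the sharing of every owner who stays in the program unchanged.

The effect of each can be computed without knowing which incentive constraints bind.

Top tiers remove offers that are worse than the benchmark. Offers that are better than the benchmark are harder to remove. A contract designed for one type may be taken by others for whom it is inefficient, so a platform cannot simply raise its fee on the types it treats best. A deductible raises the fee on everyone, and its profitability depends on the *average* sensitivity of market shares. Lemma 7.1 shows that dispersion in the offers cannot raise this sensitivity for all platforms at once.

### 3.2 General nonlinear pricing

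Neither amendment needs sharing to be one-dimensional, so we turn to the setting of [1, 17].

Firm $j$ has a compact metric space $X_j$ of product bundles and a continuous cost $C_j$. A consumer of type $\theta$ values $x\in X_j$ at $v_j(x,\theta)$, which is bounded, continuous in $x$ and measurable in $\theta$. The firms are equally efficient:
$$\max_{x\in X_j}\{v_j(x,\theta)-C_j(x)\}=V(\theta)\qquad\text{for all }j.$$
Each firm posts a nonempty compact menu of bundle–price pairs. Let $u_j$ be the consumer's best utility from menu $j$, and let $\pi_j$ be price minus cost, with ties broken as before. He buys from at most one firm, and obtains $u_j+\varepsilon_j$ from firm $j$.

**Theorem 3.2.** *Let tastes be independent of $\theta$, with benchmark fees $\phi$. Consider either of the following cases.*

*(i) Consumers must choose a firm, tastes satisfy (T1), (T2) or (T3), and we consider only equilibria in which the $u_j$ are essentially bounded below.*

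*(ii) Consumers may leave with utility zero, and*
$$\operatorname*{ess\,inf}\big[V(\theta)+\max_j(\varepsilon_j-\phi_j)\big]>0.\tag{4}$$
*Tastes either satisfy (T2) with bounded support, or are Hotelling tastes $(\varepsilon_1,\varepsilon_2)=(-\tau\omega,-\tau(1-\omega))$, where $\tau>0$ and $\omega\in[0,1]$ has a log-concave density.*

*Then the tariffs $C_j(x)+\phi_j$ form an equilibrium, and every equilibrium has $u_j=V(\theta)-\phi_j$ and $\pi_j=\phi_j$ almost surely.*

The boundedness in (i) is automatic for pure equilibria. It excludes mixing over unbounded prices, which creates additional equilibria already in the Bertrand game [5]. Condition (4) concerns only the benchmark tariffs, so coverage in other equilibria is part of the conclusion.

### 3.3 The role of log-concavity

In a duopoly, the existence argument needs only monotone hazard rates, meaning that the distribution function and survival function of the taste difference are both log-concave. Uniqueness needs more.

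**Proposition 3.3.** *There is a market as in Section 3.2, with no outside option, two firms, two products per firm and three types, that has the following properties. The taste difference is independent of type and has monotone hazard rates. The benchmark fees exist and are unique. Nevertheless, there is a pure equilibrium in which a positive mass of consumers buy an inefficient product.*

In this equilibrium each firm discounts a basic product that suits one type, and another type buys it as well. So uniqueness of the benchmark fees does not by itself prevent firms from courting different groups.

## 4 Subsidies in a Market with Unequal Renter Prices

We return to loyalty programs and consider two platforms $a,b$ with $q_a\le q_b$. The results of this section apply to every equilibrium. They do not assert that one exists.

### 4.1 Competition without tastes

Let $\varepsilon\equiv0$, as in [9]. An owner with $u_a=u_b$ is assigned at random, with probabilities that depend only on his type.

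**Theorem 4.1.** *Without tastes, for any distribution of types and in every equilibrium, almost every owner obtains at least $V_{q_a}(\theta)$, and platform $a$ has zero revenue. If $q_a<q_b$, then platform $a$ also has zero supply.*

In [9], the weaker platform earns a positive revenue against a rival that has no program. Theorem 4.1 shows that no heterogeneity in costs preserves this revenue once the rival can respond.

### 4.2 Competition with tastes

With tastes and unequal prices, the stronger platform's advantage varies across types, so the argument for Theorem 3.1 no longer applies. We can still bound what screening achieves.

Fix an equilibrium and a fee $\phi$. The **value of sophistication** $A_j\ge0$ is the revenue that platform $j$ would lose by switching to $L_\phi$. The **distortion** is the surplus lost through inefficient sharing levels:
$$\Lambda=\mathbb E\sum_j\sigma_j(u)\big(V_{q_j}-u_j-\pi_j\big)\ge0.$$

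**Theorem 4.2.** *Let $\varepsilon_b-\varepsilon_a$ have an even log-concave density $g$ with distribution function $G$. Let $\delta=q_b-q_a$ lie in the interior of its support. Put $\phi=1/(2g(0))$ and $\bar\phi=G(\delta)/g(\delta)$, and suppose that $V_{q_a}-V_p>\phi$ almost surely. Then every equilibrium satisfies*
$$A_a+A_b+\Lambda\ \le\ \frac{\delta^2}{8\phi}+2\phi\int_0^{\bar\phi-\phi+\delta}\big(g(0)-g(x)\big)\,dx.$$
*For fixed $g$, the right side is $O(\delta^2)$ as $\delta\to0$. If $g$ is uniform and $\delta\le\phi/2$, it equals $\delta^2/(8\phi)$.*

The bound does not depend on the number of owner classes or on how much they differ.

## 5 Case Study

We evaluate the results on the utility function that [9] derives from Didi data:
$$f_k(x)=\frac{k}{\gamma}(x-x\ln x),\qquad \gamma=0.832.$$
Take $p=10$, $q=20$, and any distribution of $k$ on $[1,6]$. For illustration, let the taste difference between two platforms be uniform on $[-\tau,\tau]$.

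**When is the market covered?** At pay rate $r$, owner $k$ shares $1-e^{-\gamma r/k}$. Hence
$$V_{20}-V_{10}=\int_{10}^{20}(1-e^{-\gamma r/k})\,dr>8.6\qquad\text{for all }k\le6.$$
So (3) holds for all $\tau\le8.6$.

**Which programs result?** Every equilibrium has the outcome of a bonus rate $10$ above the threshold $\tau/10$. Each platform earns $\tau/2$, whatever the distribution of $k$.

**How much can sophistication gain under a price gap?** Let $\tau=4$, $q_a=20$ and $q_b=21$. Theorem 4.2 gives $A_a+A_b+\Lambda\le1/32$. This is less than one percent of the total revenue at equal prices.

## 6 Conclusion

In a covered market with equal renter prices and tastes in one of our three families, competition in loyalty programs has a unique outcome, and one threshold per platform implements it. The same argument makes the cost-plus-fee equilibrium a unique prediction under the assumptions of Theorem 3.2. An explanation of bonus ladders or segmented markets must therefore rest on something outside these assumptions, such as unequal efficiency, owners who stay below the threshold, tastes correlated with costs, or network effects.

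We leave open whether Theorem 3.1 extends to three or more platforms with independent but non-identical log-concave tastes. Property (b) of Lemma 7.1 is the missing step.

## 7 Appendix: Proofs

We use the following standard facts [3, 8, 16].

- Marginals and convolutions of log-concave functions are log-concave.
- A log-concave density on $\mathbb R$ is bounded, and is locally Lipschitz in the interior of its support. Its distribution and survival functions are log-concave, and its translates are ordered by likelihood ratio.
- If $K$ is log-concave and nondecreasing and $y\ge0$, then $K(x-y)/K(x)$ is nondecreasing in $x$, with $0/0$ read as $0$.

### 7.1 Two properties of market shares

Given benchmark fees, put $P_j(z)=\sigma_j(z-\phi)$. This function is unchanged when a constant is added to all coordinates. We write $P_j(x,z_{-j})$ when coordinate $j$ equals $x$, and $I_j(z)$ for the left derivative of $P_j$ in $z_j$. In all three families this derivative exists and $P_j$ is uniformly Lipschitz in $z_j$. By (2), $\phi_jI_j(0)=P_j(0)>0$.

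**Lemma 7.1.** *Benchmark fees exist in the cases listed in Section 2.3. Under (T1), (T2) or (T3), any benchmark fees have the following properties.*

*(a) The function $P_j(\cdot,0)$ is log-concave. For $z_{-j}\ge0$, the ratio $P_j(x,z_{-j})/P_j(x,0)$ is nondecreasing in $x$.*

*(b) If a random vector $z\ge0$ satisfies*
$$\mathbb E\,P_j(z)\le\mathbb E\big[(\phi_j-z_j)^+I_j(z)\big]\qquad\text{for all }j,\tag{5}$$
*then $z=0$ almost surely.*

**Proof for (T1).** Let $g$ and $G$ be the density and distribution function of $\varepsilon_2-\varepsilon_1$, with $g$ upper semicontinuous. If both signs occur, then $xg(x)+2G(x)-1$ has a zero $x^*$ between $0$ and the median. The fees $\phi_1=G(x^*)/g(x^*)$ and $\phi_2=(1-G(x^*))/g(x^*)$ satisfy (2).

Now translate $G$ so that $P_1(z)=G(X)$, where $X=z_1-z_2$. Property (a) follows from log-concavity of $G$ and $1-G$.

For (b), put $y^*=G(0)$, let $\beta$ be a supergradient of $\ln g$ at $0$, and define
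$$T(y)=g(0)+\beta(y-y^*).$$
Almost everywhere inside the support, $g'\le\beta g$ to the right of $0$ and $g'\ge\beta g$ to the left. Integrating, and taking limits at the ends of the support, gives
$$g(x)\le T(G(x))\ \text{ for all }x,\qquad T(0)\ge0,\qquad T(1)\ge0.$$
If the support is bounded above, then $T(1)>0$. This is clear for $\beta\ge0$. For $\beta<0$ it follows from $1-y^*<\int_0^\infty g(0)e^{\beta x}dx=g(0)/|\beta|$.

After exchanging the platforms if necessary, assume $\bar y:=\mathbb E\,G(X)\ge y^*$. The affine function $\phi_1T(y)-y$ is nonnegative at $0$ and vanishes at $y^*$, so it is nonpositive at $\bar y$. Since $I_1(z)\le g(X)$, inequality (5) yields
$$\bar y\le\mathbb E\big[(\phi_1-z_1)^+g(X)\big]\le\phi_1\mathbb E\,g(X)\le\phi_1T(\bar y)\le\bar y.$$
Equality holds throughout. Hence, almost surely, $z_1g(X)=0$ and $g(X)=T(G(X))$.

If $X>0$, then $z_1>0$ and so $g(X)=0$. The support is then bounded above, $G(X)=1$ and $T(1)=0$, which is impossible. Thus $X\le0$ almost surely. As $G$ is strictly increasing near $0$ and $\bar y\ge y^*$, we get $X=0$. Finally $g(0)>0$ gives $z_1=z_2=0$.

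**Proof for (T2).** Let $h$ and $H$ be the common density and distribution function. Then
$$\sigma_j(z)=\int h(\xi-z_j)\prod_{k\ne j}H(\xi-z_k)\,d\xi,$$
which is log-concave and has derivative
$$\partial_j\sigma_j(z)=\sum_{k\ne j}\int h(\xi-z_j)h(\xi-z_k)\prod_{l\ne j,k}H(\xi-z_l)\,d\xi.\tag{6}$$
So the common fee $\phi=1/(m\,\partial_1\sigma_1(0))$ satisfies (2).

For $z_{-j}\ge0$, the ratio $\sigma_j(x,z_{-j})/\sigma_j(x,0)$ is the mean of the nondecreasing function $\prod_{k\ne j}[H(\xi-z_k)/H(\xi)]$ under the density proportional to $h(\xi-x)H(\xi)^{m-1}$. These densities increase with $x$ in likelihood ratio, so the ratio is nondecreasing. The same argument shows that $\partial_j\ln\sigma_j$ is nondecreasing in $z_{-j}$ wherever $\sigma_j>0$. In any solution of (2), the largest fee is therefore at most $\phi$ and the smallest is at least $\phi$. So the benchmark fees are equal, $P=\sigma$, and (a) holds.

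For (b), we claim that
$$\sum_jI_j(z)\le\sum_jI_j(0)=1/\phi\qquad\text{for all }z.\tag{7}$$
First let $h$ be smooth and positive. Then $\psi=-h'/h$ is nondecreasing, and $\psi(\varepsilon_j)$ is integrable. Let $J$ be the platform chosen at $z$. Integration by parts in (6) gives $I_j(z)=\mathbb E[\psi(\varepsilon_j)\mathbf 1\{J=j\}]$. Hence
$$\sum_jI_j(z)=\mathbb E\,\psi(\varepsilon_J)\le\mathbb E\,\psi\big(\max_k\varepsilon_k\big)=\sum_jI_j(0).$$
For general $h$, convolve with Gaussians of vanishing variance. The densities converge in $L^2$ and the distribution functions converge uniformly, so (6) converges. This proves (7).

Summing (5) over $j$ now gives
$$1\le\mathbb E\sum_j(\phi-z_j)^+I_j(z)\le\phi\,\mathbb E\sum_jI_j(z)\le1.$$
So, almost surely, $\sum_jI_j(z)=1/\phi$ and $z_jI_j(z)=0$ for all $j$.

Suppose that a largest coordinate $z_j$ is positive. Then $I_j(z)=0$ and $P_j(z)\ge1/m$. A stationary point at which a log-concave function is positive is a global maximum, so $P_j(z)=1$. All other shares vanish, and so do their left derivatives. This contradicts $\sum_kI_k(z)=1/\phi$.

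**Proof for (T3).** Write $y$ for the vector of shares and $y_N=\sum_{k\in N}y_k$. For $j\in N$, differentiation gives
$$\partial_j\ln\sigma_j=r_j(y):=\frac1{\mu_N}-\Big(\frac1{\mu_N}-\frac1\mu\Big)\frac{y_j}{y_N}-\frac{y_j}{\mu}>0.$$
Both $y_j$ and $y_j/y_N$ are nondecreasing in $u_j$ and nonincreasing in $u_{-j}$. This proves (a).

For existence, take $M>\max_j1/r_j(\sigma(0))$. By Brouwer's theorem, the map $\phi\mapsto(\min\{M,1/r_j(\sigma(-\phi))\})_j$ has a fixed point in $[0,M]^m$. If $\phi_j=M$, then $\phi_j$ is a largest fee. Hence $1/r_j(\sigma(-\phi))\le1/r_j(\sigma(0))<M$, a contradiction. So the fixed point solves (2).

For (b), note that $I_j=y_jr_j(y)$ is concave in $y$, because $y_j^2/y_N$ is convex. Put $\bar y=\mathbb E\,P(z)$ and $y^*=P(0)$. By (5) and Jensen's inequality,
$$\bar y_j\le\mathbb E\big[(\phi_j-z_j)^+I_j\big]\le\phi_j\,\mathbb E\,I_j\le\phi_j\bar y_jr_j(\bar y).\tag{8}$$
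Thus $r_j(\bar y)\ge1/\phi_j=r_j(y^*)$ for all $j$.

If $\bar y\ne y^*$, choose $j$ to maximize $\bar y_j/y_j^*$. Then $\bar y_j>y_j^*$ and $\bar y_j/\bar y_N\ge y_j^*/y_N^*$. This gives $r_j(\bar y)<r_j(y^*)$, a contradiction. So $\bar y=y^*$, and (8) holds with equality. Since $I_j>0$, we conclude that $z=0$. ∎

### 7.2 The top-tier lemma

We state this step in a form that serves three theorems. Fix an equilibrium and any numbers $\phi_j>0$. Let $V^j(\theta)$ be the maximal surplus at platform $j$, and put
$$z_j=u_j-V^j+\phi_j,\qquad\text{so that }\ \pi_j\le\phi_j-z_j.$$
Let $Q_j(z)$ be the probability that an owner of the given type chooses $j$. It may depend on $\theta$. In each application it is continuous in $z$, and ties have probability zero.

Call a level $\ell\le0$ **safe** if, almost surely and for every $j$,
$$z_j<\ell\ \Longrightarrow\ Q_j(\ell,z_{-j})=0.$$
For a safe level, put $\hat z_j=\max\{z_j,\ell\}$. If $z_j<\ell$, then $Q_j(\hat z)\le Q_j(\ell,z_{-j})=0$. Passing from $\hat z$ to $z$ therefore only worsens offers that nobody takes, so
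$$Q(z)=Q(\hat z).\tag{9}$$

**Lemma 7.2.** *Suppose that some level is safe. Suppose also that, for each $j$, there is a log-concave function $K_j$ with the following two properties.*

1. *It is differentiable at $0$, with $\phi_jK_j'(0)=K_j(0)>0$.*
2. *For every type, every $\ell\le0$ and every vector $y\ge\ell$, we can write $Q_j(x,y)=\rho(x)K_j(x-\ell)$ with $\rho$ nonnegative and nondecreasing.*

*Then $0$ is safe.*

**Proof.** By continuity, an increasing limit of safe levels is safe. So there is a largest safe level $\ell$. Suppose $\ell<0$.

The function $\Gamma_j(x)=(\phi_j-x)K_j(x-\ell)$ is log-concave on $x<\phi_j$. Its logarithmic derivative at $\ell$ is $1/\phi_j-1/(\phi_j-\ell)>0$. Hence there is $\ell'\in(\ell,0)$ such that $\Gamma_j(x)<\Gamma_j(\ell')$ for all $j$ and all $x<\ell'$. Define
$$\Pi_j(x)=(\phi_j-x)Q_j(x,\hat z_{-j})=\rho(x)\Gamma_j(x).$$
For $x<\ell'$ we have $\Pi_j(x)\le\Pi_j(\ell')$, strictly unless $\Pi_j(\ell')=0$.

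Let platform $j$ add a top tier with fee $\phi_j-\ell'$. This changes $z_j$ to $\max\{z_j,\ell'\}$.

If $z_j\ge\ell'$, the owner's old choice is still optimal at its old payment. So the revenue from him does not fall.

If $z_j<\ell'$, every optimal choice uses the new tier and has margin $\phi_j-\ell'$. By (9), the old and new revenues from him satisfy
$$\pi_jQ_j(z)\le\Pi_j(\hat z_j)\le\Pi_j(\ell')\le(\phi_j-\ell')Q_j(\ell',z_{-j}).$$
Suppose $Q_j(\ell',z_{-j})>0$. Then the middle inequality is strict if $\Pi_j(\ell')>0$, and the last one is strict otherwise.

The deviation is not profitable, so $Q_j(\ell',z_{-j})=0$ almost surely on $\{z_j<\ell'\}$. Thus $\ell'$ is safe, a contradiction. ∎

### 7.3 Proof of Theorem 3.1

Here $V^j=V_q$ and $Q=P$.

**Step (i): Existence.** If each rival $k$ uses $L_{\phi_k}$, then $z_{-j}=0$ by (3). Any program earns platform $j$ at most $(\phi_j-z_j)P_j(z_j,0)$ from a given type. By Lemma 7.1(a) and (2), this is at most $\phi_jP_j(0)$. The program $L_{\phi_j}$ attains that bound for almost every type.

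**Step (ii): No accepted offer is worse than the benchmark.** Fix any equilibrium. Since $u_j\ge0$ and $V_q\le q$, the level $-q$ is safe. By Lemma 7.1(a) and translation invariance, Lemma 7.2 applies with $K_j=P_j(\cdot,0)$. So $0$ is safe. From now on $\hat z_j=\max\{z_j,0\}$.

**Step (iii): No offer is better than the benchmark.** Let $\eta>0$ be smaller than the slack in (3). Let platform $j$ replace $W_j$ by $(W_j-\eta)^+$. An owner's utility there becomes $\max\{u_j-\eta,V_p\}$.

If $z_j\ge0$, then $u_j-\eta>V_p$. His optimal sharing levels are unchanged, and the margin rises by $\eta$. If $z_j<0$, the platform's share is zero both before and after the change. The equilibrium condition is therefore
$$\mathbb E\Big[\mathbf 1\{z_j\ge0\}\Big(\eta P_j(z_j-\eta,z_{-j})-\pi_j\big[P_j(z)-P_j(z_j-\eta,z_{-j})\big]\Big)\Big]\le0.\tag{10}$$

On $\{z_j\ge0\}$ we have
$$\pi_j\le(\phi_j-\hat z_j)^+,\qquad P_j(z)=P_j(\hat z),\qquad P_j(z_j-\eta,z_{-j})\ge P_j(\hat z_j-\eta,\hat z_{-j}).$$
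On $\{z_j<0\}$ we have $P_j(\hat z)=0$. So (10) implies
$$\mathbb E\,P_j(\hat z_j-\eta,\hat z_{-j})\le\mathbb E\Big[(\phi_j-\hat z_j)^+\,\frac{P_j(\hat z)-P_j(\hat z_j-\eta,\hat z_{-j})}{\eta}\Big].$$
Let $\eta\downarrow0$. By bounded convergence, $\hat z$ satisfies (5), and Lemma 7.1(b) gives $\hat z=0$. Then $P_j(\hat z)=P_j(0)>0$, which excludes $z_j<0$. Hence $z=0$ almost surely.

**Step (iv): Sharing is efficient.** Substitute $z=0$ in (10), divide by $\eta$, and let $\eta\downarrow0$. We obtain $P_j(0)\le I_j(0)\,\mathbb E\pi_j$, that is, $\mathbb E\pi_j\ge\phi_j$. Since $\pi_j\le\phi_j-z_j=\phi_j$, equality holds almost surely. So (1) is an equality.

Both amendments preserve piecewise linearity. Convexity and $W(0)=0$ were used only to show that owners choose a single platform. This proves the two variants in the statement. ∎

### 7.4 Proof of Theorem 3.2

A top tier now adds every bundle $x$ at price $C_j(x)+\phi'$. A deductible adds $\eta$ to every price. They change $z_j$ and $\pi_j$ exactly as in Sections 7.2 and 7.3. Equilibrium revenues are finite: margins on accepted offers are bounded above, and selling at cost guarantees zero.

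In case (i), a sufficiently negative level is safe by assumption, and Section 7.3 applies as written.

In case (ii), the outside option gives $Q_j=\kappa_jP_j$ with $0\le\kappa_j\le1$. We check that $\kappa_j$ is nondecreasing in $z_j$, setting $\kappa_j=0$ where $P_j=0$.

- Under (T2), $\kappa_j$ is the probability of $\{\xi>\phi-V(\theta)\}$ under the density proportional to $h(\xi-z_j)\prod_{k\ne j}H(\xi-z_k)$. This density increases with $z_j$ in likelihood ratio.
- For Hotelling tastes, let $K$ be the distribution function of $\omega$. Put $\omega_1=\frac12+\frac{u_1-u_2}{2\tau}$ and $d=(\omega_1-u_1/\tau)^+$. Then $\kappa_1=K(\omega_1-d)/K(\omega_1)$. Raising $u_1$ raises $\omega_1$ and weakly lowers $d$, and neither change lowers the ratio. Firm 2 is treated in the same way.

So the factorization in Lemma 7.2 holds with $K_j=P_j(\cdot,0)$. A sufficiently negative level is safe, because $V$ and $\varepsilon$ are bounded. Hence $0$ is safe.

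For $\eta$ smaller than the slack in (4), $Q$ and $P$ agree on all vectors whose coordinates are at least $-\eta$. Write (10) with $Q$ in place of $P$. Passing to $\hat z$ gives the same inequality as before, so Steps (iii) and (iv) follow. Step (i) holds because $Q_j\le P_j$, with equality at $0$. ∎

### 7.5 Proof of Proposition 3.3

**Step (i): Tastes.** Call the firms $a$ and $b$, and fix a small $\lambda>0$. Put
$$\phi_a=\frac{1-\lambda}{\lambda},\qquad\phi_b=1,\qquad x_0=\phi_a\ln(1-\lambda)\in(-1,0),\qquad x_1=\ln\frac1{2\lambda}.$$
Let $(\varepsilon_a-\phi_a)-(\varepsilon_b-\phi_b)$ have distribution function
$$F(x)=\begin{cases}0,&x\le x_0,\\ 1-(1-\lambda)e^{-x/\phi_a},&x_0\le x\le0,\\ \lambda e^x,&0\le x\le x_1,\\ 1-\tfrac12e^{x_1-x},&x\ge x_1.\end{cases}$$
Firm $b$'s share is $F(z_b-z_a)$.

On $(x_0,\infty)$ the density is continuous, $F'/F$ is nonincreasing, and $F'/(1-F)$ is nondecreasing. So hazard rates are monotone. Since $F(0)=F'(0)=\lambda$, the fees $\phi_a,\phi_b$ satisfy (2).

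For any benchmark fees, the corresponding argument $x$ of $F$ must solve $x+\phi_a-\phi_b=(1-2F(x))/F'(x)$. The right side is nonincreasing, so the fees are unique.

**Step (ii): Types and prices.** Each firm has a full product and a basic product, both costless. Every type values each full product at $V$, and values a basic product at $V$ minus the loss shown below. Masses are unnormalized.

| Type | Mass | Loss at firm $a$ | Loss at firm $b$ |
|---|---|---|---|
| 1 | $1$ | $0$ | $d$ |
| 2 | $w$ | $0.3$ | $0$ |
| 3 | $n$ | $2$ | $2$ |

To define $d$ and $w$, put
$$\chi=(1-\lambda)e^{0.1}-1,\qquad\nu=\frac15-\frac{4\lambda e^{0.1}}{5\chi}.$$
Let $x^\circ\in(x_0,0)$ solve $F(x^\circ)=\nu F'(x^\circ)$. It exists because $F/F'$ rises from $0$ to $1$ on that interval. Set
$$k=F'(x^\circ)=\frac{1-F(x^\circ)}{\phi_a},\qquad w=\frac k\chi,\qquad d=-x^\circ-\frac15.$$
As $\lambda\to0$, we have $F(x)/\lambda\to1+x$ and $F'(x)/\lambda\to1$ uniformly on $(x_0,0]$. So $x^\circ\to-4/5$, $d\to3/5$ and $w=O(\lambda)$.

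Let each firm $j$ price its full product at $\phi_j$. Let the basic prices be $\phi_a-1$ at firm $a$ and $1/5$ at firm $b$. At both firms, types 1 and 2 strictly prefer the basic product, and type 3 strictly prefers the full product. The three values of $z_b-z_a$ are $x^\circ$, $0.1$ and $0$. Both firms thus serve every type, and types 1 and 2 each buy inefficiently at one firm.

**Step (iii): Reduction to types 1 and 2.** Fix a sufficiently small $\lambda$. Suppose that firm $j$ has a profitable deviation for a sequence $n\to\infty$.

The revenue per type-3 consumer is at most $(\phi_j-z_j)P_j(z_j,0)$. This function is strictly log-concave where positive, and is maximized at $z_j=0$, so the proposed prices attain its maximum. The revenue from types 1 and 2 is bounded above over all menus. Along the sequence, the revenue per type-3 consumer must therefore tend to its maximum. Hence type 3 eventually buys the full product, at a price $\phi_j+o(1)$.

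The deviation must also strictly increase the revenue from types 1 and 2. We show that it cannot.

**Step (iv): Firm $a$.** Write its lower price as $\phi_a-1+r$, so that $r\le1+o(1)$. The revenue per consumer from type 1, and from type 2 when he buys the basic product, is
$$R_1(r)=(\phi_a-1+r)(1-F(x^\circ+r)),\qquad R_2(r)=(\phi_a-1+r)(1-F(0.1+r)).$$
Both functions are concave on $[1-\phi_a,2]$. Indeed, they are concave on each of the first three pieces of $F$, their slopes fall where the argument crosses $x_0$, and they are differentiable where it crosses $0$. Direct calculation gives $R_1'(0)=k=w\chi$ and $R_2'(0)=-\chi$.

If type 2 buys the basic product, there is no gain. The function $R_1+wR_2$ is concave and stationary at $0$, and negative prices earn no positive revenue.

If type 2 buys the full product, the gain from type 1 is at most $k+o(1)$. Up to $o(1)$, the total gain is then at most
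$$w\big[\chi+\phi_a(1-\lambda e^{0.8})-R_2(0)\big]=w\big[(1-\lambda)(2e^{0.1}-e^{0.8})-\lambda e^{0.1}\big].$$
This is negative, because $e^{0.7}>2$.

**Step (v): Firm $b$.** Its total revenue from type 2 is at most $w\max_{t\ge0}tF(0.3-t)=O(\lambda^2)$. Its proposed revenue from types 1 and 2 is asymptotic to $\lambda/25$ as $\lambda\to0$. A profitable deviation must therefore sell to type 1.

The full product cannot do so, since it gives $z_b-z_a=-1+o(1)<x_0$. So type 1 buys the basic product, at a price $t\le-x_0-d$, and type 2 buys it too. We may take $t\ge0$. The revenue from the two types is
$$R(t)=tF(-t-d)+w\,tF(0.3-t).$$
On $[0,-x_0-d]$, the first term has second derivative at most $-2\lambda$. The derivative of the second term is Lipschitz with constant $O(\lambda^2)$. So $R$ is concave there. Moreover,
$$R'(1/5)=k\Big(\nu-\frac15+\frac{4\lambda e^{0.1}}{5\chi}\Big)=0.$$
There is again no gain. The proposed prices are thus an equilibrium for all large $n$. ∎

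### 7.6 Proof of Theorem 4.1

**Step (i): Utilities.** Let $D=V_{q_a}-\max\{u_a,u_b\}$, which is at most $q_a$. Suppose that its essential supremum $\bar D$ is positive. Choose $t\in(0,\bar D)$ with $\Pr(D=t)=0$.

Let platform $j$ replace $W_j$ by $\max\{W_j(s),(q_a-p)s-t\}$. On $\{D<t\}$ its revenue is unchanged. On $\{D>t\}$ it wins the owner, with margin at least $t$.

Let $\zeta_j$ be the equilibrium probability that $j$ wins, conditional on $D>t$. When $a$ wins, its margin is at most $\bar D$ by (1). The margin of $b$ is at most $q_b$. The two equilibrium conditions give $t\le\bar D\zeta_a$ and $t\le q_b\zeta_b$. Hence
$$t/\bar D+t/q_b\le1.$$
This fails for $t$ close to $\bar D$. So $D\le0$ almost surely.

**Step (ii): Revenue.** Whenever $a$ wins, $\pi_a\le D\le0$. Since $R_a\ge0$, we have $R_a=0$, and $\pi_a=0$ almost surely when $a$ wins.

**Step (iii): Supply.** Put $\widetilde W(s)=\max\{W_b(s),(q_a-p)s\}$. Let $\tilde u(s)$ and $\tilde\pi(s)$ be the owner's utility and $b$'s margin at level $s$ under $\widetilde W$. Let $s^0$ and $u=\max\{u_a,u_b\}$ be his equilibrium sharing and utility.

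By Step (i), $\max_s\tilde u(s)=\max\{u_b,V_{q_a}\}\le u$. By Step (ii), $\widetilde W(s^0)$ is at least his equilibrium bonus, whichever platform he joined. It must therefore equal that bonus, and $\tilde u(s^0)=u$. Writing $S_a$ for $a$'s expected supply, we get
$$\mathbb E\,\tilde\pi(s^0)=R_b+(q_b-q_a)S_a.$$

For $\eta\in(0,1)$, let $b$ deviate to the loyalty program $(1-\eta)\widetilde W(s)+\eta(q_b-p)s$. Level $s$ now gives utility $\tilde u(s)+\eta\tilde\pi(s)$ and margin $(1-\eta)\tilde\pi(s)$. Since $s^0$ maximizes $\tilde u$, any optimal level $s'$ has $\tilde\pi(s')\ge\tilde\pi(s^0)$.

If $\tilde\pi(s^0)>0$, the owner strictly prefers $b$. If $\tilde\pi(s^0)\le0$, losing him yields $0\ge(1-\eta)\tilde\pi(s^0)$. In either case $b$ earns at least $(1-\eta)\tilde\pi(s^0)$ from him. Thus
$$R_b\ge(1-\eta)\big(R_b+(q_b-q_a)S_a\big).$$
Letting $\eta\downarrow0$ gives $S_a=0$ when $q_a<q_b$. ∎

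### 7.7 Proof of Theorem 4.2

Put $D_j=V_{q_j}-u_j$ and $\Delta=V_{q_b}-V_{q_a}\in[0,\delta]$. Platform $a$'s share is $G(D_b-D_a-\Delta)$.

**Step (i): Bounding the offers.** Apply Lemma 7.2 with both fees equal to $\bar\phi$, so that $z_j=\bar\phi-D_j$, and with $K_j(x)=G(x+\delta)$. Then $\bar\phi K_j'(0)=K_j(0)$, and the level $-q_b$ is safe. Against a rival offer $y\ge\ell$, the share is $G(x-y\pm\Delta)$. Its ratio to $G(x-\ell+\delta)$ is nondecreasing by log-concavity.

So $0$ is safe. By (9), replacing $D_j$ with $\hat D_j=\min\{D_j,\bar\phi\}$ leaves the shares unchanged, and it alters $D_j$ only where $j$ has zero share.

**Step (ii): Equilibrium revenue.** With $Y=\hat D_b-\hat D_a$,
$$R_a+R_b+\Lambda=\mathbb E\sum_j\sigma_j\hat D_j=\mathbb E\Big[\frac{\hat D_a+\hat D_b}2+Y\Big(\frac12-G(Y-\Delta)\Big)\Big].$$
The last term is positive only if $0<Y<\Delta$. Since $g\le g(0)$, it is then at most $g(0)Y(\Delta-Y)\le\delta^2/(8\phi)$. So
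$$R_a+R_b+\Lambda\le\mathbb E\,\frac{\hat D_a+\hat D_b}2+\frac{\delta^2}{8\phi}.\tag{11}$$
The expectation is finite, because the left side is nonnegative and $\hat D_j\le\bar\phi$.

**Step (iii): Revenue from the simple program.** Under $L_\phi$, almost every owner passes the threshold and yields margin $\phi$. Hence
$$R_a-A_a\ge\phi\,\mathbb E\,G(\hat D_b-\phi-\Delta),\qquad R_b-A_b\ge\phi\,\mathbb E\,G(\hat D_a-\phi+\Delta).$$
Both arguments of $G$ are at most $\bar x=\bar\phi-\phi+\delta$. Put $\kappa=\int_0^{\bar x}(g(0)-g(x))\,dx$. For every $x\le\bar x$ we have $G(x)\ge\frac12+g(0)x-\kappa$. Adding the two bounds and using $\phi g(0)=\frac12$ gives
$$R_a+R_b-A_a-A_b\ge\mathbb E\,\frac{\hat D_a+\hat D_b}2-2\phi\kappa.\tag{12}$$
Subtracting (12) from (11) proves the stated inequality.

Since $g$ is positive and Lipschitz near $0$, we have $\bar x=O(\delta)$ and $\kappa=O(\delta^2)$. If $g$ is uniform, its support is $[-\phi,\phi]$ and $\bar x=2\delta$. Then $\kappa=0$ whenever $\delta\le\phi/2$. ∎
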